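\documentclass[a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fl}{\mathrm{f}}
\newcommand{\kin}{\mathrm{k}}
\newcommand{\Af}{\mathcal{A}_{\mathrm{f}}}
\newcommand{\Ak}{\mathcal{A}_{\mathrm{k}}}
\newcommand{\Kn}{\mathrm{Kn}}
\newcommand{\mean}[1]{\Big\langle #1 \Big\rangle}

\title{Predicting the statistical error of particle tracing Monte Carlo\\ within a constant factor in locally regular backgrounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The variance of a particle tracing Monte Carlo estimate can be calculated exactly from adjoint transport problems, or predicted cheaply from models that carry no accuracy guarantee. We construct a predictor from one scalar advection-diffusion equation and prove two-sided bounds on its accuracy. The coefficients of the equation are the collision rate, the velocity moments up to second order of the simulated distribution, and its loss rates. For a linear kinetic model of neutral particles in a plasma, the variance of every collision estimator of the density lies within a constant factor of the prediction. For track-length estimators and for higher moments, the same holds for the sum of the variance and the noise of the individual flights.

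We assume that the background changes by a bounded factor over a mean free path, that its Mach number is bounded, and that charge exchange makes up at least a fixed fraction of the collisions. We also assume that the walls satisfy a cone condition, that the source is spread in velocity, and that the energy per particle is at most a fixed multiple of the background temperature. The constant depends only on these local bounds and on the dimension. It does not depend on the bin, the optical thickness of the domain, the P\'eclet number, or the global contrast of the background. Discontinuous and time dependent backgrounds and reflecting or absorbing walls are allowed.

For the second moment of a bin count, the unknown solution can be replaced by a reference solution with a comparable density profile on the bin. This gives a priori predictors, also for nonanalog schemes without splitting. Finally, we show that the two-state Markov predictor of Maes et al.\ can be too small by a factor of the order of the square root of the number of collisions.

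Keywords: kinetic equation, variance prediction, statistical error, quasi-diffusion, nonreversible Markov chain

\section{Introduction}
\label{sec:intro}

Particle tracing Monte Carlo methods solve a linear kinetic equation by averaging the scores of $N$ independent particles~\cite{spanier,lux}. If $Y$ is the score of one particle, the variance of the estimate is $\V[Y]/N$. Choosing $N$, or choosing between estimators, therefore requires the size of $\V[Y]$. We study this question for the equation
\begin{equation}
\underbrace{\partial_t f+v\cdot\nabla_x f}_{\text{free flight}}
=\underbrace{S-R_i f}_{\text{source and ionization}}
+\underbrace{R_{cx}\big(M(v\mid x,t)\,\rho-f\big)}_{\text{charge exchange}},
\label{eq:kinetic}
\end{equation}
a model for neutral particles in the edge of a fusion plasma~\cite{reiter,maes}. Here $M$ is a Maxwellian with mean $u_p(x,t)$ and variance $\sigma_p^2(x,t)$ in each direction. The total collision rate is $R=R_i+R_{cx}$, and $\ell=\sigma_p/R$ is the thermal mean free path. The usual quantities of interest (QoI) are integrals, over the bins of a histogram, of
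\begin{equation}
\rho=\int f\,dv,\qquad m=\int vf\,dv,\qquad E=\int \tfrac12|v|^2f\,dv .
\end{equation}
The difficulty is that a particle can score many times in one bin. How often it returns depends on the background far outside that bin.

Exact expressions for the variance have long been available from the history-score moment equations~\cite{amster,lux}, and in one dimension from invariant imbedding~\cite{mortier}. Recently, Rovel et al.~\cite{rovel} decomposed the variance of a general Monte Carlo game into contributions of its sampling events. These approaches need the kinetic importance function of each tally, which is itself the solution of a transport problem. Diffusion limits~\cite{blp,bss} lead to cheaper equations. They are asymptotic in the mean free path, however, and do not give bounds that are uniform over bins and regimes.

Maes et al.~\cite{maes} asked for a cheap predictor. They view the visits to a bin as correlated Bernoulli trials and approximate these by a two-state Markov chain. The inputs are the probability of being in the bin, which must be taken from the solution or an approximation of it, and the probability of staying there for one flight. In their homogeneous and periodic experiments, this typically gives the right order of magnitude. They give no bound on the accuracy of the approximation, and they leave heterogeneous backgrounds, boundary conditions and nonanalog simulations for future work.

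In this paper, we show that the low order moments of $f$ determine the statistical error up to a constant factor. Our predictor is a sum $W+V$. The term $W$ is the noise of the individual flights. The term $V$ accounts for all correlations between flights and comes from a scalar equation without a velocity variable. Under the local assumptions (A1)--(A4) of Section~\ref{sec:assumptions} on the background, the walls, the source and the energy per particle, Theorem~\ref{thm:main} gives
\begin{equation}
C^{-1}(W+V)\le \V[Y]+W\le C\,(W+V).
\end{equation}
For collision estimators of the density, the term $W$ in the middle can be dropped, at the price of a larger constant. The constant is independent of the bin and of the number of collisions in a history. No smoothness, reversibility or small parameter is needed.

Theorem~\ref{thm:main} takes the exact moments as input. Theorem~\ref{thm:transfer} removes this requirement for second moments of bin counts, up to a factor that measures the shape of the density inside the bin. We are not aware of an earlier cheap predictor with a two-sided guarantee of this kind.

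Several known ideas enter the proof. Comparing Markov chains through their Dirichlet forms is classical in the reversible case~\cite{dsc}, and variational formulas for the variance exist without reversibility~\cite{hmw}. The observation that nonsymmetric operators should be compared in the norm of their symmetric part underlies the spectral approximation of directed graphs by Cohen et al.~\cite{cohen}. We use it in the manner of Strang's lemmas for nonconforming finite elements~\cite{ciarlet}, together with an interpolation of Cl\'ement type~\cite{clement}. Our scalar equation is the adjoint of Gol'din's quasi-diffusion equation~\cite{goldin}, which is normally used to compute means. The new ingredients are two estimates, Lemmas~\ref{lem:consistency} and~\ref{lem:lift}. They show that this equation and the chain of collision points stay within a bounded distance in the energy norm, however long the particles drift.

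Section~\ref{sec:dynamics} describes the particle dynamics, the estimators and the assumptions. Section~\ref{sec:predictor} defines the predictor and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:apriori} derives a priori predictors and examines the two-state approximation. Section~\ref{sec:remarks} discusses uses and limitations, and Section~\ref{sec:conclusion} concludes.

\section{Particle dynamics and QoI estimators}
\label{sec:dynamics}

The domain $D$ is a flat torus or the closure of a bounded Lipschitz domain in $\mathbb{R}^d$. We treat transient and stationary problems together by setting
\[
Z=[0,T]\times D,\quad z=(t,x),\quad \hat v=(1,v)
\qquad\text{or}\qquad
Z=D,\quad z=x,\quad \hat v=v ,
\]
respectively. The gradient in $z$ is $\nabla$, so the left side of~\eqref{eq:kinetic} is $\hat v\cdot\nabla f$. Expectations are written $\langle\cdot\rangle$.

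\subsection{Analog particle histories}
We normalize the total mass of the volume source, the initial condition and any wall source to one. A particle is born at a point $z_0$ with law $\pi_0$. It moves according to $\dot z(s)=\hat v$ and collides at rate $R(z)$. At a collision, it is ionized with probability $R_i/R$, and otherwise it receives a new velocity from $M(\cdot\mid z)$. At a wall, it is absorbed or instantly re-emitted from the same point, by any random rule that depends on $z$ and the incoming velocity. In the transient case it is removed at time $T$.

Let $z_1,\dots,z_K$ be the collision points, reached at ages $s_1<\dots<s_K$. The history ends at age $\zeta$ at a point $z_\dagger$ with law $\pi_\dagger$. Thus $\pi_\dagger$ is the sum of $R_i\rho\,dz$, the absorbed wall flux and, in the transient case, the density at time $T$. We put $s_0=0$, $s_{K+1}=\zeta$ and $z_{K+1}=z_\dagger$. \emph{Flight $k$} is the part of the history with ages in $[s_k,s_{k+1}]$, including any wall reflections. If the last collision is an ionization, flight $K$ is a single point.

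Throughout, the coefficients are measurable and bounded, and $R$ and $\sigma_p$ are bounded away from zero. Histories almost surely consist of finitely many segments, and $\rho$ and $E$ are integrable functions. The expected number of collisions that follow a given collision is bounded uniformly in its location. None of these qualitative bounds enters our constants.

We use two standard identities. For $\varphi\ge0$, and for every nonnegative, left-continuous, adapted process $X$,
\begin{equation}
\mean{\int_0^\zeta\varphi(z(s),v(s))\,ds}=\iint\varphi f\,dv\,dz,
\qquad
\mean{\sum_{k=1}^KX(s_k)}=\mean{\int_0^\zeta R(z(s))X(s)\,ds}.
\label{eq:identities}
\end{equation}

\subsection{The collision chain}
For $0\le k\le K$, the state $\xi_k$ consists of $z_k$ and a label that says whether it is a birth or a collision. We put $\xi_{K+1}=\dagger$. The states form a Markov chain with transition kernel $P$. All functions of the state are set to zero at $\dagger$. A function $\eta$ on $Z$ is regarded as a function of the state by $\eta(\xi_k)=\eta(z_k)$ for $k\le K$. Note that $\eta(\dagger)=0$, whereas $\eta(z_\dagger)$ need not vanish.

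Let $\mu=\langle\sum_{k=0}^K\delta_{\xi_k}\rangle$ and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The measure $\mu$ equals $\pi_0$ on births and $R\rho\,dz$ on collisions. Away from $\dagger$ it satisfies $\mu P\le\mu$. For some $n$ we have $P^n1\le\frac12$, so that $(P^ng)^2\le\frac12P^n(g^2)$. Hence $I-P$ has a bounded inverse on $L^2(\mu)$.

\subsection{QoI estimators}
A \emph{flight estimator} assigns to flight $k$ a signed measure $Y_k$ on $Z$. This measure is carried by the flight, and it is determined by $\xi_k$, the flight and the way the flight ends. With $|Y_k|$ the total variation, we define
\begin{equation}
y_k=Y_k(Z),\qquad Y=\sum_{k=0}^Ky_k,\qquad
\Q(\eta)=\mean{\sum_{k=0}^K\int\eta\,dY_k},\qquad
W=\mean{\sum_{k=0}^K|Y_k|^2},
\end{equation}
and we require $W<\infty$. The estimated quantity is $\Q(1)=\langle Y\rangle$. There are three main examples.
\begin{itemize}
\item A \emph{density collision estimator} has $Y_0=0$ and $Y_k=a(z_k)\delta_{z_k}$ for $k\ge1$, where $a$ may change sign. Then $\Q(\eta)=\int\eta aR\rho\,dz$ and $W=\int a^2R\rho\,dz$. The choice $a=1_B$ counts the collisions in a bin $B\subset Z$.
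\item The collision estimator of a general moment $q(z,v)$ places the mass $q/R$, evaluated at the incoming velocity, at the end of each flight that ends in a collision. Then $\Q(\eta)=\iint\eta qf$ and $W=\iint q^2f/R$.
\item The track-length estimator has $Y_k=\int_{s_k}^{s_{k+1}}q\,\delta_{z(s)}\,ds$, with the same functional $\Q$.
\end{itemize}

\subsection{Assumptions}
\label{sec:assumptions}
Fix $\Lambda\ge4$ and $\Theta>0$. Put
\[
\tau(z)=\frac1{\Lambda R(z)},\qquad r(z)=\frac{\ell(z)}{\Lambda},\qquad
d_z(z')=\max\Big(\frac{|t'-t|}{\tau(z)},\frac{|x'-x|}{r(z)}\Big),
\]
omitting the time entry in the stationary case.
\begin{description}
\item[(A1) Background.] We have $|u_p|\le\Lambda\sigma_p$ and $R_{cx}\ge R/\Lambda$. If $d_z(z')\le1$, the ratios $R(z')/R(z)$ and $\sigma_p(z')/\sigma_p(z)$ lie in $[1/\Lambda,\Lambda]$.
\item[(A2) Walls.] For each $z$ there is a ball $b_z$ of radius $r(z)/\Lambda$, all of whose points are within distance $r(z)$ of $x$, with the following property. Every segment from a point $x'\in D$ with $|x'-x|\le r(z)/\Lambda$ to a point of $b_z$ lies in the interior of $D$, except possibly for $x'$. On a torus this is automatic, with $b_z$ taken in the covering space.
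\item[(A3) Source.] Given the birth point, the law of the initial velocity dominates $M\,dv/\Lambda$ if the point is not on a wall. At a wall point with inward normal $\mathbf n$, it dominates $(v\cdot\mathbf n)_+M\,dv/(2\Lambda\sigma_p)$.
\item[(A4) Energy.] We have $2E\le\Theta\rho\sigma_p^2$ almost everywhere.
\end{description}
These assumptions allow jumps in the background, such as those of a finite volume solution. They also allow the rates and the temperature to vary over any number of orders of magnitude across the domain.

The proof uses them only through the following mixing condition.
\begin{description}
\item[(M)] There are constants $0<\varepsilon\le1$ and $L\ge0$, a finite Lipschitz partition of unity $\chi_\alpha\ge0$ on $Z$, and probability measures $\nu_\alpha$ on the collision states and $\dagger$, such that
\begin{align}
P(\xi,\cdot)&\ge\varepsilon\nu_\alpha&&\text{for $\mu$-almost every $\xi$ with $\chi_\alpha(\xi)>0$},\label{eq:M1}\\
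\int\Big(\sum_\alpha|\hat v\cdot\nabla\chi_\alpha|\Big)^2f\,dv&\le L^2R^2\rho&&\text{for almost every $z$}.\label{eq:M2}
\end{align}
We write $\beta=(1+L)/\sqrt\varepsilon\ge1$.
\end{description}

\begin{proposition}
\label{prop:AM}
Assumptions (A1)--(A4) imply (M) with $\beta^2\le C(d,\Lambda)(1+\Theta)$.
\end{proposition}
The proof is given in Appendix~\ref{app:mixing}.

\paragraph{Remark 1} Only (A4) refers to the solution, and it is a mild condition. Suppose $f\le bM_*$, where $b$ is a constant and $M_*$ is a centered Maxwellian with variance $\sigma_*^2$. Jensen's inequality for $\exp(|v|^2/4\sigma_*^2)$ then gives $2E\le4\sigma_*^2\rho\log(2^{d/2}b/\rho)$. In that case $\Theta$ grows at most logarithmically with the attenuation of the density.

\section{A variance predictor based on the lowest order moments}
\label{sec:predictor}

\subsection{Definition}
Collect the moments up to second order in
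\[
\hat m=\int\hat vf\,dv,\qquad\Pi=\int\hat v\otimes\hat v\,f\,dv .
\]
For Lipschitz functions $\eta,\psi$ on $Z$, define
\begin{equation}
\D(\eta,\psi)=\int\frac{\nabla\eta\cdot\Pi\nabla\psi}{R}\,dz,\qquad
\Af(\eta,\psi)=\D(\eta,\psi)-\int\eta\,\hat m\cdot\nabla\psi\,dz+\int\eta\psi\,d\pi_\dagger ,
\end{equation}
and write $\D(\eta)=\D(\eta,\eta)$. Since $\rho$ is a density, almost surely $\frac{d}{ds}\eta(z(s))=\hat v\cdot\nabla\eta$ for almost every $s$. Integration along a history gives the mass balance
\begin{equation}
\int\hat m\cdot\nabla\eta\,dz=\pi_\dagger(\eta)-\pi_0(\eta).
\label{eq:balance}
\end{equation}
We use three fluid seminorms:
\begin{equation}
[\eta]_\fl^2=2\D(\eta)+\pi_\dagger(\eta^2),\qquad
|\eta|_\fl^2=[\eta]_\fl^2+\V[\eta(z_0)],\qquad
\|\eta\|_\fl^2=[\eta]_\fl^2+\pi_0(\eta^2).
\end{equation}
Applying~\eqref{eq:balance} to $\eta^2$ shows that $2\Af(\eta,\eta)=\|\eta\|_\fl^2$.

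Let $\mathcal H$ be the Hilbert space obtained by completing the Lipschitz functions in $\|\cdot\|_\fl$, modulo functions of norm zero. We show in Section~\ref{sec:consistency} that there is a unique $\psi\in\mathcal H$ with
\begin{equation}
\Af(\eta,\psi)=\Q(\eta)\qquad\text{for all }\eta\in\mathcal H.
\label{eq:fluid}
\end{equation}
The \emph{predictor} for $\V[Y]$ is $W+V$, where
\begin{equation}
V=2\Q(\psi)-\Q(1)^2 .
\label{eq:V}
\end{equation}
Taking $\eta=1$ in~\eqref{eq:fluid} gives $\pi_0(\psi)=\Q(1)$. Taking $\eta=\psi$ then gives
\begin{equation}
V=|\psi|_\fl^2\ge0 .
\label{eq:Vnorm}
\end{equation}

\paragraph{Remark 2} If $\Q$ has a density $Q$, then~\eqref{eq:fluid} is the weak form of
\[
-\nabla\cdot\big(R^{-1}\Pi\nabla\psi\big)-\hat m\cdot\nabla\psi+R_i\rho\,\psi=Q,
\]
with a Robin condition whose coefficient is the lost boundary flux. For smooth data, the first moment of~\eqref{eq:kinetic} turns this into
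\[
-\frac\Pi\rho:\nabla\Big(\frac{\nabla\psi}R\Big)-\frac1R\Big(\int\hat v\,\big(R_{cx}M+S/\rho\big)\,dv\Big)\cdot\nabla\psi+R_i\psi=\frac Q\rho .
\]
This is the adjoint quasi-diffusion equation with Eddington tensor $\Pi/\rho$~\cite{goldin}.

\subsection{Main result}

\begin{theorem}
\label{thm:main}
Assume (M), and let $C_\beta=1200\,\beta^2$.
\begin{enumerate}
\item[(i)] Every flight estimator satisfies
\[
\frac{W+V}{C_\beta}\le\V[Y]+W\le C_\beta\,(W+V).
\]
\item[(ii)] Every density collision estimator satisfies
\[
\frac{W+V}{10\beta^2C_\beta}\le\V[Y]\le C_\beta\,(W+V).
\]
\item[(iii)] Every flight estimator with nonnegative $Y_k$ satisfies $\V[Y]\ge\Prob(Y=0)\langle Y^2\rangle$ and
\[
\frac{W+2\Q(\psi)}{2C_\beta}\le\langle Y^2\rangle\le C_\beta\,\big(W+2\Q(\psi)\big).
\]
\end{enumerate}
In particular, under (A1)--(A4) these bounds hold with constants that depend only on $d$, $\Lambda$ and $\Theta$.
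\end{theorem}

\paragraph{Remark 3} The term $W$ in the middle of (i) cannot be dropped for all estimators. The track-length estimator with $q=\hat v\cdot\nabla\varphi$ has $Y=\varphi(z_\dagger)-\varphi(z_0)$. Its variance stays bounded when a bounded $\varphi$ oscillates faster and faster, while $W$ does not.

\section{Accuracy of the predictor}
\label{sec:proof}

We first express the variance as an energy of the kinetic importance function. We then give two estimates that pass between functions on $Z$ and functions of the state. Together they allow us to compare the kinetic and fluid energies.

\subsection{The variance as a kinetic energy norm}
For $g,h\in L^2(\mu)$, define
\begin{equation}
\Ak(g,h)=\int g\,(h-Ph)\,d\mu=\mean{\sum_{k=0}^Kg(\xi_k)\big(h(\xi_k)-h(\xi_{k+1})\big)},
\end{equation}
and the kinetic seminorms
\begin{equation}
[g]_\kin^2=\mean{\sum_{k=0}^K\big(g(\xi_{k+1})-g(\xi_k)\big)^2},\quad
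|g|_\kin^2=[g]_\kin^2+\V[g(\xi_0)],\quad
\|g\|_\kin^2=[g]_\kin^2+\langle g(\xi_0)^2\rangle .
\end{equation}
We have
\begin{equation}
2\Ak(g,g)=\|g\|_\kin^2,\qquad
|\Ak(g,h)|\le\|g\|_\mu[h]_\kin,\qquad
|\Ak(g,h)|\le\|g\|_\kin\|h\|_\mu .
\label{eq:Ak}
\end{equation}
The identity follows by summing $2a(a-b)=(a-b)^2+a^2-b^2$ along the chain. The first inequality is Cauchy--Schwarz. The second is Cauchy--Schwarz after a summation by parts, which rewrites the sum in $\Ak$ as $h(\xi_0)g(\xi_0)+\sum_{k=1}^Kh(\xi_k)(g(\xi_k)-g(\xi_{k-1}))$.

Let $\bar y(\xi)=\langle y_k\mid\xi_k=\xi\rangle$, so that $\|\bar y\|_\mu^2\le W$. From now on, $h=(I-P)^{-1}\bar y$ denotes the importance function. It satisfies
\begin{equation}
\Ak(g,h)=\Q_\kin(g):=\mean{\sum_{k=0}^Kg(\xi_k)y_k},\qquad|\Q_\kin(g)|\le\sqrt W\,\|g\|_\mu .
\label{eq:importance}
\end{equation}

\begin{lemma}
\label{lem:martingale}
With $\Delta_k=y_k+h(\xi_{k+1})-h(\xi_k)$, we have
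\[
\V[Y]=\V[h(\xi_0)]+\mean{\sum_{k=0}^K\Delta_k^2},
\qquad
\Big|\sqrt{\V[Y]}-|h|_\kin\Big|\le\sqrt W .
\]
\end{lemma}
\begin{proof}
Put $\Delta_k=0$ for $k>K$. Given the history up to $\xi_k$, the mean of $\Delta_k$ is $(\bar y+Ph-h)(\xi_k)=0$. The $\Delta_k$ are therefore martingale differences, and their second moments are summable. Since $Y=h(\xi_0)+\sum_k\Delta_k$, orthogonality gives the identity. The inequality follows from the triangle inequality, because $\langle\sum_ky_k^2\rangle\le W$.
\end{proof}
The identity is the usual martingale decomposition. It is also the analog case of the formula in~\cite{rovel}.

\subsection{Fluid functions along particle flights}
\label{sec:consistency}
The estimates of this subsection do not use (M). For Lipschitz $\eta$, let
\[
\omega_k(\eta)=\int_{s_k}^{s_{k+1}}|\hat v\cdot\nabla\eta|\,ds
\]
be its variation along flight $k$. It obeys a Hardy inequality.

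\begin{lemma}
\label{lem:hardy}
We have $\big\langle\sum_{k=0}^K\omega_k(\eta)^2\big\rangle\le4\D(\eta)$.
\end{lemma}
\begin{proof}
Fix $n>0$. For $s_k<s\le s_{k+1}$, let $X(s)=\min\big(n,\int_{s_k}^s|\hat v\cdot\nabla\eta|\,ds'\big)$. The quantity $J=\langle\sum_{k=0}^K\min(n,\omega_k)^2\rangle$ is finite. Differentiating $X^2$ along each flight and using Cauchy--Schwarz gives
\[
J\le2\mean{\int_0^\zeta X\,|\hat v\cdot\nabla\eta|\,ds}\le2\mean{\int_0^\zeta RX^2ds}^{1/2}\D(\eta)^{1/2}.
\]
By~\eqref{eq:identities}, $\langle\int RX^2ds\rangle=\langle\sum_{k=1}^KX(s_k)^2\rangle\le J$. Hence $J\le4\D(\eta)$, and we let $n\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:consistency}
For all Lipschitz functions $\eta,\varphi$ on $Z$,
\begin{align}
[\eta]_\kin&\le\sqrt3\,[\eta]_\fl,\label{eq:c1}\\
|\Q(\eta)-\Q_\kin(\eta)|&\le\sqrt{2W}\,[\eta]_\fl,\label{eq:c2}\\
|\Af(\eta,\varphi)-\Ak(\eta,\varphi)|&\le3\,[\eta]_\fl[\varphi]_\fl .\label{eq:c3}
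\end{align}
\end{lemma}
\begin{proof}
We have $|\eta(\xi_{k+1})-\eta(\xi_k)|\le\omega_k(\eta)+1_{\{k=K\}}|\eta(z_\dagger)|$. By Lemma~\ref{lem:hardy},
\[
[\eta]_\kin\le2\D(\eta)^{1/2}+\pi_\dagger(\eta^2)^{1/2}\le\sqrt3\,[\eta]_\fl .
\]
Since $Y_k$ is carried by flight $k$,
\[
|\Q(\eta)-\Q_\kin(\eta)|\le\mean{\sum_{k=0}^K|Y_k|\,\omega_k(\eta)}\le2\sqrt{W\D(\eta)}\le\sqrt{2W}\,[\eta]_\fl .
\]
For~\eqref{eq:c3}, write both forms as integrals along the history:
\begin{align*}
\Af(\eta,\varphi)&=\D(\eta,\varphi)+\mean{-\sum_{k=0}^K\int_{\text{flight }k}\eta\,d\varphi+\eta(z_\dagger)\varphi(z_\dagger)},\\
\Ak(\eta,\varphi)&=\mean{-\sum_{k=0}^K\int_{\text{flight }k}\eta(z_k)\,d\varphi+\eta(z_K)\varphi(z_\dagger)} .
\end{align*}
Subtracting, and using Lemma~\ref{lem:hardy} once more, we get
\begin{align*}
|\Af(\eta,\varphi)-\Ak(\eta,\varphi)|
&\le|\D(\eta,\varphi)|+\mean{\sum_{k=0}^K\omega_k(\eta)\omega_k(\varphi)}+\big\langle\omega_K(\eta)|\varphi(z_\dagger)|\big\rangle\\
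&\le\D(\eta)^{1/2}\big(5\D(\varphi)^{1/2}+2\pi_\dagger(\varphi^2)^{1/2}\big)
\le\sqrt{33/4}\;[\eta]_\fl[\varphi]_\fl .\qedhere
\end{align*}
\end{proof}

The advective term of $\Af$ can be much larger than $[\eta]_\fl[\varphi]_\fl$ when the P\'eclet number is large. In the difference~\eqref{eq:c3} it cancels, up to a product of two variations along a single flight. This is why the P\'eclet number does not appear in Theorem~\ref{thm:main}.

We can now solve~\eqref{eq:fluid}. By Jensen's inequality, $\|\eta-P\eta\|_\mu\le[\eta]_\kin$. Since $I-P$ is invertible,~\eqref{eq:c1} shows that restriction to the states extends to a bounded map from $\mathcal H$ to $L^2(\mu)$. We use the same symbol for an element of $\mathcal H$ and its image. By~\eqref{eq:c2} and~\eqref{eq:c3}, $\Q$ and $\Af$ are bounded on $\mathcal H$. As $\Af$ is coercive, the Lax--Milgram lemma gives a unique solution $\psi$. Lemma~\ref{lem:consistency} extends to $\mathcal H$ by continuity, and~\eqref{eq:c1} implies
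\begin{equation}
|\eta|_\kin\le\sqrt3\,|\eta|_\fl,\qquad\|\eta\|_\kin\le\sqrt3\,\|\eta\|_\fl .
\label{eq:c4}
\end{equation}

\subsection{Interpolating functions of the state}
For $g\in L^2(\mu)$, define the Lipschitz function
\[
Ug=\sum_\alpha\nu_\alpha(g)\,\chi_\alpha .
\]
If $\mu(\chi_\alpha>0)>0$, then~\eqref{eq:M1} and $\mu P\le\mu$ show that $\nu_\alpha$ is bounded by a multiple of $\mu$ away from $\dagger$. So $\nu_\alpha(g)$ is well defined. We omit the other indices from the sum. For those, $\chi_\alpha=0$ $\mu$-almost everywhere and $\nabla\chi_\alpha=0$ almost everywhere on $\{\rho>0\}$.

\begin{lemma}
\label{lem:lift}
Assume (M). Let $g,c\in L^2(\mu)$ and put $\Gamma=\big\langle\sum_{k=0}^K(g(\xi_{k+1})-c(\xi_k))^2\big\rangle$. Then
\begin{equation}
\|Ug-c\|_\mu^2\le\Gamma/\varepsilon,\qquad\D(Ug)\le L^2\Gamma/\varepsilon .
\label{eq:l1}
\end{equation}
Consequently,
\begin{equation}
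\|Ug-g\|_\mu\le\beta[g]_\kin,\qquad[Ug]_\fl\le\sqrt6\,\beta[g]_\kin,\qquad|Ug|_\fl\le3\beta|g|_\kin .
\label{eq:l2}
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma(\xi)=\int(g(\xi')-c(\xi))^2P(\xi,d\xi')$, where the integral includes $\xi'=\dagger$. Then $\int\gamma\,d\mu=\Gamma$. By~\eqref{eq:M1} and Jensen's inequality,
\[
(\nu_\alpha(g)-c(\xi))^2\le\gamma(\xi)/\varepsilon\qquad\text{whenever }\chi_\alpha(\xi)>0 .
\]
Averaging with the weights $\chi_\alpha(\xi)$ and integrating over $\mu$ gives the first bound in~\eqref{eq:l1}.

Next, let $\xi$ be the collision state at $z$. Since $\sum_\alpha\nabla\chi_\alpha=0$,
\[
\hat v\cdot\nabla Ug(z)=\sum_\alpha(\hat v\cdot\nabla\chi_\alpha(z))\,(\nu_\alpha(g)-c(\xi)).
\]
The gradient of $\chi_\alpha$ vanishes almost everywhere on $\{\chi_\alpha=0\}$. Hence~\eqref{eq:M2} gives $\D(Ug)\le L^2\varepsilon^{-1}\int\gamma R\rho\,dz\le L^2\Gamma/\varepsilon$.

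Now take $c=g$, so that $\Gamma=[g]_\kin^2$. The first bound in~\eqref{eq:l2} is immediate. For the second, write
\[
Ug(z_\dagger)=\big(Ug(z_\dagger)-Ug(z_K)\big)+\big(Ug(z_K)-g(\xi_K)\big)+g(\xi_K).
\]
By Lemma~\ref{lem:hardy} and~\eqref{eq:l1}, the three terms have root mean squares at most $2L\varepsilon^{-1/2}[g]_\kin$, $\varepsilon^{-1/2}[g]_\kin$ and $[g]_\kin$. Thus $\pi_\dagger((Ug)^2)\le4\beta^2[g]_\kin^2$, and $[Ug]_\fl^2\le6\beta^2[g]_\kin^2$. Finally,
\[
\V[Ug(z_0)]\le\big(\V[g(\xi_0)]^{1/2}+\beta[g]_\kin\big)^2\le2\beta^2|g|_\kin^2 ,
\]
which gives the third bound.
\end{proof}
The estimates behind~\eqref{eq:l1} are pointwise in $\xi$. For this reason no regularity of the density $\rho$ is needed.

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Upper bound in (i).} Let $e=h-\psi\in L^2(\mu)$ and $\eta=Ue$. By~\eqref{eq:importance} and~\eqref{eq:fluid},
\[
\tfrac12\|e\|_\kin^2=\Q_\kin(e)-\Ak(e,\psi)
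=\Q_\kin(e-\eta)+(\Q_\kin-\Q)(\eta)+(\Af-\Ak)(\eta,\psi)-\Ak(e-\eta,\psi).
\]
We bound the four terms by~\eqref{eq:importance}, \eqref{eq:c2}, \eqref{eq:c3}, and~\eqref{eq:Ak} with~\eqref{eq:c1}, respectively. Together with~\eqref{eq:l2}, this gives
\[
\tfrac12\|e\|_\kin^2\le\beta[e]_\kin\Big((1+\sqrt{12})\sqrt W+(3\sqrt6+\sqrt3)[\psi]_\fl\Big).
\]
By~\eqref{eq:Vnorm}, $[\psi]_\fl\le|\psi|_\fl=\sqrt V$. Hence $\|e\|_\kin\le\beta(9\sqrt W+19\sqrt V)$. Lemma~\ref{lem:martingale} and~\eqref{eq:c4} now yield
\[
\sqrt{\V[Y]}\le\sqrt W+\|e\|_\kin+\sqrt3\,|\psi|_\fl\le\beta\big(10\sqrt W+21\sqrt V\big).
\]
Therefore $\V[Y]+W\le542\,\beta^2(W+V)$.

\textbf{Lower bound in (i).} Let $\eta=\psi-Uh\in\mathcal H$. The same two equations give
\[
\tfrac12\|\eta\|_\fl^2=\Q(\eta)-\Af(\eta,Uh)
=(\Q-\Q_\kin)(\eta)+\Ak(\eta,h-Uh)+(\Ak-\Af)(\eta,Uh).
\]
We bound the three terms by~\eqref{eq:c2}, the last inequality of~\eqref{eq:Ak} with~\eqref{eq:c4}, and~\eqref{eq:c3}. Together with~\eqref{eq:l2}, this gives
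\[
\tfrac12\|\eta\|_\fl^2\le\|\eta\|_\fl\Big(\sqrt{2W}+(\sqrt3+3\sqrt6)\,\beta[h]_\kin\Big).
\]
Hence $\|\eta\|_\fl\le3\sqrt W+19\beta[h]_\kin$. By~\eqref{eq:l2} and Lemma~\ref{lem:martingale},
\[
\sqrt V\le\|\eta\|_\fl+|Uh|_\fl\le3\sqrt W+22\beta|h|_\kin\le\beta\big(25\sqrt W+22\sqrt{\V[Y]}\big).
\]
Therefore $W+V\le1110\,\beta^2(\V[Y]+W)$.

\textbf{Part (ii).} It suffices to prove $W\le9\beta^2\V[Y]$. For a density collision estimator, $y_k=\bar y(\xi_k)$, so $\Delta_k=h(\xi_{k+1})-Ph(\xi_k)$. Apply~\eqref{eq:l1} with $g=h$ and $c=Ph$. By Lemma~\ref{lem:martingale}, the corresponding $\Gamma$ is at most $\V[Y]$. For $0\le k<K$,
\[
a(z_{k+1})=(h-Ph)(\xi_{k+1})
=\Delta_k+(Ph-Uh)(\xi_k)+\big(Uh(z_k)-Uh(z_{k+1})\big)+(Uh-Ph)(\xi_{k+1}).
\]
Take the norm $\langle\sum_{k<K}(\cdot)^2\rangle^{1/2}$ and use Lemma~\ref{lem:hardy} for the third term. This gives
\[
\sqrt W\le\Big(1+\frac2{\sqrt\varepsilon}+\frac{2L}{\sqrt\varepsilon}\Big)\sqrt{\V[Y]}\le3\beta\sqrt{\V[Y]} .
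\]

\textbf{Part (iii).} By Cauchy--Schwarz, $\langle Y\rangle^2\le\Prob(Y>0)\langle Y^2\rangle$, which is the first claim. Adding $\Q(1)^2=\langle Y\rangle^2$ to both sides of the comparison in (i) shows that $\langle Y^2\rangle+W$ and $W+2\Q(\psi)$ agree within the factor $C_\beta$. For nonnegative scores, $W\le\langle Y^2\rangle$, and the second claim follows. \qed

\section{Predicting the statistical error a priori}
\label{sec:apriori}

Theorem~\ref{thm:main} uses the moments of the solution throughout the domain. For bin counts, the effect of correlations is mainly a property of the background. We can therefore compute it from a source for which the solution is known.

\subsection{Changing the source and the weights}
Fix the background, the wall rule and a bin $B\subset Z$. A \emph{reference solution} $f^\circ$ is the solution for any nonnegative source for which (M) holds. Suppose $\rho^\circ>0$ on $B$. Let $\psi^\circ$ solve~\eqref{eq:fluid} with the moments and loss rates of $f^\circ$ and with $a=1_B$. Define the \emph{inflation factor}
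\begin{equation}
\Phi_B=1+2\,\frac{\int_B\psi^\circ R\rho^\circ\,dz}{\int_BR\rho^\circ\,dz}.
\label{eq:Phi}
\end{equation}
It does not depend on the normalization of $f^\circ$.

Now consider a simulation with an arbitrary source, which may be a beam. Each source particle produces one path, arrives at its $k$-th collision with a weight $w_k\ge0$, and scores $\hat Y=\sum_kw_k1_B(z_k)$. Let $h_B(z)$ be the expected number of collisions in $B$ of an analog particle that collides at $z$, this collision included. We call the simulation \emph{unbiased} if
\begin{equation}
\mean{\sum_{i\ge k}w_i1_B(z_i)\ \Big|\ \text{history up to the arrival at }z_k}=w_kh_B(z_k).
\label{eq:unbiased}
\end{equation}
This covers the analog simulation, survival biasing and Russian roulette. Let $\mu_2$ be the density of $\langle\sum_kw_k^2\delta_{z_k}\rangle$ and let $\hat W=\int_B\mu_2\,dz$. In the analog case, $\mu_2=R\rho$ and $\hat W=\langle\hat Y\rangle$.

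\begin{theorem}
\label{thm:transfer}
Let $f^\circ$ be a reference solution with constant $\beta$. Consider an unbiased simulation without splitting, and suppose $0<\kappa_-\le\mu_2/(R\rho^\circ)\le\kappa_+$ on $B$. With $\kappa=\kappa_+/\kappa_-$,
\[
\frac{\Phi_B\hat W}{2\kappa C_\beta}\le\langle\hat Y^2\rangle\le\kappa C_\beta\,\Phi_B\hat W .
\]
The variance lies between $\Prob(\hat Y=0)\langle\hat Y^2\rangle$ and $\langle\hat Y^2\rangle$.
\end{theorem}
\begin{proof}
Expanding the square and using~\eqref{eq:unbiased} gives
\begin{equation}
\langle\hat Y^2\rangle=\int_B(2h_B-1)\,\mu_2\,dz .
\label{eq:second}
\end{equation}
Normalize the reference source, and put $W^\circ=\int_BR\rho^\circ dz$. The same identity for the analog reference simulation, together with Theorem~\ref{thm:main}(iii), shows that
\[
\frac{\Phi_BW^\circ}{2C_\beta}\le\int_B(2h_B-1)R\rho^\circ dz\le C_\beta\Phi_BW^\circ .
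\]
On $B$ we have $2h_B-1\ge1$. So replacing $R\rho^\circ$ by $\mu_2$ multiplies both this integral and $W^\circ$ by factors in $[\kappa_-,\kappa_+]$. The statement on the variance follows from Cauchy--Schwarz, as before.
\end{proof}
Only the shape of $\mu_2/(R\rho^\circ)$ inside the bin enters $\kappa$. Outside the bin, the actual and the reference solution may differ arbitrarily.

\subsection{Explicit reference solutions}
We give two constructions. In each, $f^\circ$ is a nonnegative solution of~\eqref{eq:kinetic} along characteristics. Its collision density is therefore the first-collision density plus its own image under $P$. Since $P^n1\to0$, it follows that $f^\circ$ is the solution represented by the particle histories.

\textbf{Case 1: constant $u_p$ and $\sigma_p$, rough rates.} Let (A1) and (A2) hold, with periodic or absorbing boundaries. Then $f^\circ=M(v)$ is the solution for the volume source $R_iM$, with initial and inflow data $M$. Assumption (A3) holds because $\int(v\cdot\mathbf n)_+M\,dv\le|u_p|+\sigma_p\le2\Lambda\sigma_p$. Assumption (A4) holds with $\Theta=d+\Lambda^2$. In the stationary case, $\psi^\circ$ solves
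\begin{equation}
-\nabla\cdot\Big(\frac{\sigma_p^2I+u_p\otimes u_p}{R}\nabla\psi^\circ\Big)-u_p\cdot\nabla\psi^\circ+R_i\psi^\circ=R\,1_B ,
\label{eq:case1}
\end{equation}
with Robin coefficient $\int(v\cdot\mathbf n)_-M\,dv$ on the walls. Thus $\Phi_B$ is computed from the model parameters alone, and $C_\beta$ depends only on $d$ and $\Lambda$.

\textbf{Case 2: a smooth stationary background on a torus.} Here all parameters may vary in space, subject to (A1). Let $\T=R^{-1}v\cdot\nabla$ and choose a smooth function $\phi>0$. Put
\[
G(v)=\max_x|\T^3(\phi M)|,\qquad\delta=\int G\,dv,\qquad f^\circ=(1-\T+\T^2)(\phi M)+G .
\]
Then $(1+\T)f^\circ=\phi M+\T^3(\phi M)+G>0$. Evaluating this at a minimum over $x$ shows that $f^\circ>0$. The function $f^\circ$ solves~\eqref{eq:kinetic} with source
\[
S^\circ=(R\phi-R_{cx}\rho^\circ)M+R\big(\T^3(\phi M)+G\big).
\]
Suppose that
\begin{equation}
\phi-(R_{cx}/R)\rho^\circ\ge\delta\qquad\text{on }D.
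\label{eq:certificate}
\end{equation}
The second term of $S^\circ$ lies between $0$ and $2RG$. Hence $S^\circ\ge0$, the birth velocity has density at least $M/3$, and (A3) holds. Both~\eqref{eq:certificate} and (A4) can be checked by differentiation and quadrature, without a kinetic solve.

For example, take the diffusive scaling $R=R_0/\Kn$, $R_i=\Kn\,R_{i,0}$, $u_p=\Kn\,u_0$. Here $u_0$ and the positive functions $R_0$, $R_{i,0}$, $\sigma_p$ are smooth and fixed. Let $\phi$ be the positive solution of the fluid equation
\[
R_{i,0}\phi+\nabla\cdot\big(\phi u_0-R_0^{-1}\nabla(\sigma_p^2\phi)\big)=1 .
\]
Integration over $v$ gives
\[
\rho^\circ=\phi-R^{-1}\nabla\cdot(\phi u_p)+R^{-1}\nabla\cdot\big(R^{-1}\nabla\cdot(\phi(\sigma_p^2I+u_p\otimes u_p))\big)+\delta,
\qquad\delta=O(\Kn^3).
\]
The left side of~\eqref{eq:certificate} is therefore $\Kn^2/R_0+O(\Kn^3)$. For all small $\Kn$, the condition holds, and (A1)--(A4) hold with $\Lambda=4$ and $\Theta=d+1$. Theorem~\ref{thm:transfer} then applies to all bins, including those smaller than a mean free path, with $C_\beta$ depending only on $d$.

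\subsection{Closed form in a homogeneous background}
Consider the stationary problem on the unit torus with constant parameters, $u_p=0$ and $R_i>0$. A particle has $\bar n=R/R_i$ collisions on average. Equation~\eqref{eq:case1} gives
\begin{equation}
\Phi_B=1+2\int_0^\infty e^{-s/\bar n}\lambda_B(s)\,ds .
\label{eq:closed}
\end{equation}
Here $\lambda_B(s)$ is the probability that a Brownian motion with generator $\ell^2\Delta$, started uniformly in $B$, is in $B$ at time $s$. In this setting the constants are small.

\begin{proposition}
\label{prop:homogeneous}
For the uniform Maxwellian source and every bin $B$ of positive volume, the analog collision count satisfies
\[
\tfrac13\Phi_B\le\langle Y^2\rangle/\langle Y\rangle\le5\,\Phi_B .
\]
\end{proposition}
\begin{proof}
For a wave vector $k$, put $\vartheta=\ell^2|k|^2$, and let $c=R_{cx}/R$. On collision states, $P$ has the Fourier multiplier $c\,b$, where $b=\langle(1+\vartheta X^2)^{-1}\rangle$ and $X$ is standard normal. By~\eqref{eq:second} and~\eqref{eq:case1}, the quantities $\langle Y^2\rangle/\langle Y\rangle$ and $\Phi_B$ are averages, with the same nonnegative weights, of
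\[
\frac{1+cb}{1-cb}\qquad\text{and}\qquad\frac{3-c+\vartheta}{1-c+\vartheta},
\]
respectively. Jensen's inequality gives $b\ge1/(1+\vartheta)$. Cauchy--Schwarz gives
\[
1-b\ge\frac{\vartheta\langle X^2\rangle^2}{\langle X^2(1+\vartheta X^2)\rangle}=\frac{\vartheta}{1+3\vartheta}.
\]
The ratio of the two multipliers is therefore at least $(1+c+\vartheta)/(3-c+\vartheta)\ge\frac13$, and at most $(2+5\vartheta)/(2+\vartheta)\le5$.
\end{proof}

Let $B$ be a cube of side $\Delta x\le\frac12$, with volume $p=\Delta x^d$ and optical thickness $H=\Delta x/\ell$. The standard bounds on the periodic heat kernel give $\lambda_B(s)\asymp p+\min(1,(H^2/s)^{d/2})$, where $\asymp$ hides constants that depend only on $d$. Inserting this in~\eqref{eq:closed} yields
\begin{equation}
\Phi_B\asymp1+p\bar n+
\begin{cases}
\bar n,&\bar n\le H^2,\\
H\sqrt{\bar n},&\bar n>H^2,\ d=1,\\
H^2\big(1+\log(\bar n/H^2)\big),&\bar n>H^2,\ d=2,\\
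H^2,&\bar n>H^2,\ d\ge3 .
\end{cases}
\label{eq:table}
\end{equation}

\subsection{Comparison with the two-state Markov predictor}
The experiment in~\cite[Section 3.5]{maes} uses a homogeneous unit torus with $u_p=0$ and $R_i=0$. It counts how many of $n$ successive collisions of a uniformly started particle fall in a bin of volume $p$. If $\lambda$ is the probability of staying in the bin for one flight, the two-state predictor is
\[
V_{\mathrm{MP}}=p(1-p)\Big(n+2\sum_{i=1}^{n-1}(n-i)\theta^i\Big),\qquad\theta=\frac{\lambda-p}{1-p}.
\]

\begin{proposition}
\label{prop:markov}
Let the bin be a cube of side $\Delta x\le\frac14$, and let $\ell=\Delta x/(8\sqrt{dn})$. There is a constant $c_d>0$ such that the count $Y$ satisfies $\V[Y]\ge c_d\sqrt n\,V_{\mathrm{MP}}$ for all large $n$.
\end{proposition}
\begin{proof}
The steps are independent and centered, with mean square $2d\ell^2$. By Kolmogorov's inequality, with probability at least $\frac12$ all $n$ points stay within $\Delta x/4$ of the first. This event is independent of the first point. Hence
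\[
\Prob(Y=n)\ge2^{-d-1}p,\qquad\Prob(Y=0)\ge\tfrac12\big(1-(3\Delta x/2)^d\big)\ge\tfrac14 ,
\]
and $\V[Y]\ge n^2\Prob(Y=n)\Prob(Y=0)\ge2^{-d-3}pn^2$.

A particle within $\ell$ of a given face leaves the bin if the outward component of its step lies in $(\ell,2\ell)$. This has a fixed positive probability $c_0$, so $1-\lambda\ge c_0\ell/\Delta x$. For large $n$ we have $0\le\theta<1$, and thus $V_{\mathrm{MP}}\le2np/(1-\lambda)\le16\sqrt d\,pn^{3/2}/c_0$.
\end{proof}
The two-state chain forgets a particle once it leaves the bin. In an optically thick bin, such a particle is still within a few mean free paths of the bin and is likely to return.

\section{Important remarks}
\label{sec:remarks}

\subsection{Number of particles and correlations between bins}
By Theorem~\ref{thm:main}, the choice
\[
N\ge C_\beta\,\frac{W+V}{\mathrm{tol}^2\,\Q(1)^2}
\]
guarantees a relative root mean square error of at most $\mathrm{tol}$. For density collision estimators, this order of $N$ is also necessary.

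Part (ii) also applies to every signed combination of disjoint bins $B_1,\dots,B_J$. Write $\Q_j$ and $\psi_j$ for the functional and the fluid solution of the count in $B_j$. The covariance matrix of the whole histogram is then comparable, as a quadratic form and with the same constants, to the matrix
\[
\delta_{ij}\Q_i(1)+\Q_i(\psi_j)+\Q_j(\psi_i)-\Q_i(1)\Q_j(1).
\]

\subsection{Choice of estimator}
The term $\Q(\psi)$ depends on the estimator only through its mean $\Q$. By part (iii), all nonnegative flight estimators with the same $\Q$ have second moment at least $\Q(\psi)/C_\beta$. Up to a constant factor, the best of them is the one with the smallest $W$. Once an estimator has $W\le\Q(\psi)$, no other estimator in this class can lower the second moment by more than the factor $3C_\beta^2$.

\subsection{Limitations}
The general constants are far too large to use as safety factors. Their significance is that they are uniform. We have obtained small constants only in Proposition~\ref{prop:homogeneous}, and we report no numerical experiments.

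Assumption (A1) excludes near-vacuum regions at whose edge $R$ drops by an unbounded factor within a mean free path. For transient problems,~\eqref{eq:fluid} is a boundary value problem in space-time, not an evolution equation. The a priori results concern collision counts and need a reference solution, which we have constructed only in the two cases above. They predict the ratio $\langle\hat Y^2\rangle/\hat W$. The value of $\hat W$, which is the mean count in an analog simulation, remains an input, as it is in~\cite{maes}.

\section{Conclusions}
\label{sec:conclusion}
Under local assumptions on the background, the walls, the source and the energy per particle, the statistical error of analog particle tracing is governed by two terms. One is the noise of single flights. The other is the energy of the solution of an adjoint quasi-diffusion equation. For density collision estimators, their sum equals the variance up to a factor that is uniform over bins, optical thicknesses and P\'eclet numbers. For general flight estimators, the same holds after adding the flight noise to the variance. Reference solutions turn this into an a priori prediction of the inflation factor of a bin count, also for nonanalog simulations without splitting. The two-state Markov approximation admits no such uniform guarantee.

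Natural next steps are to sharpen the constants in heterogeneous backgrounds, to treat near-vacuum regions, and to include particle splitting.

\appendix
\section{Proof of Proposition~\ref{prop:AM}}
\label{app:mixing}
Below, $c$ and $C$ are positive constants that depend only on $d$ and $\Lambda$.

\subsection{The partition of unity}
Let $\delta_0=1/(2\Lambda)$. Choose a maximal family of points $z_\alpha\in Z$ such that
\[
\max\big(d_{z_\alpha}(z_{\alpha'}),d_{z_{\alpha'}}(z_\alpha)\big)>\delta_0\qquad\text{for }\alpha\ne\alpha'.
\]
The family is finite, because $Z$ is compact and $\tau$ and $r$ are bounded below. A subscript $\alpha$ denotes evaluation at $z_\alpha$. Put
\[
\varphi_\alpha=(2-d_{z_\alpha}/\delta_0)_+,\qquad\chi_\alpha=\varphi_\alpha\Big/\sum_{\alpha'}\varphi_{\alpha'} .
\]
By maximality, the denominator is at least one.

If $z$ is in the support of $\varphi_\alpha$, then $d_{z_\alpha}(z)\le1/\Lambda$. By (A1), $\tau_\alpha$ and $r_\alpha$ are within a factor $\Lambda^2$ of $\tau(z)$ and $r(z)$. In the norm that defines $d_z$, all such centers $z_\alpha$ lie within distance $\Lambda$ of $z$ and are at least $\delta_0/\Lambda^2$ apart. By comparing volumes, there are at most $C$ of them. It follows that, almost everywhere,
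\[
\sum_\alpha|\hat v\cdot\nabla\chi_\alpha|\le2\sum_\alpha|\hat v\cdot\nabla\varphi_\alpha|\le CR\,(1+|v|/\sigma_p).
\]
With (A4), this proves~\eqref{eq:M2} with $L^2\le C(1+\Theta)$.

\subsection{The lower bound on the transition kernel}
Consider first the transient case. Let $b_\alpha'$ be the ball concentric with $b_{z_\alpha}$ and of half its radius. Define the target
\[
O_\alpha=(t_\alpha+\tau_\alpha/2,\ t_\alpha+\tau_\alpha)\times b_\alpha',\qquad|O_\alpha|\ge c\,\tau_\alpha r_\alpha^d .
\]
For this computation only, let a flight continue beyond time $T$ with collision rate $R_\alpha$.

Suppose $\chi_\alpha(z)>0$ and $z'\in O_\alpha$. The straight flight from $z$ to $z'$ has duration $s\in[\tau_\alpha/4,5\tau_\alpha/4]$ and velocity $v=(x'-x)/s$, with $|v|\le8\sigma_{p,\alpha}$. By (A2), it meets no wall after its start. It stays in $\{d_{z_\alpha}\le1\}$, so by (A1) its optical length is at most $5/4$, and $R(z')\ge R_\alpha/\Lambda$. Also by (A1), $M(v\mid z)\ge c\,\sigma_{p,\alpha}^{-d}$.

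The state at $z$ emits a particle with this velocity with density at least $c\,\sigma_{p,\alpha}^{-d}$. For a collision, this follows from $R_{cx}\ge R/\Lambda$. For a birth away from the wall, it follows from (A3). For a birth on the wall, (A2) forces $b_{z_\alpha}$ to lie on the inner side of the tangent plane at $x$. Hence $(x'-x)\cdot\mathbf n\ge r_\alpha/(2\Lambda)$ and $v\cdot\mathbf n\ge c\,\sigma_{p,\alpha}$, so (A3) applies again.

Changing variables from $(s,v)$ to $z'$, the law of the next collision point has density at least
\[
c\,\sigma_{p,\alpha}^{-d}\,s^{-d}\,R(z')\,e^{-5/4}\ge\frac{c}{\tau_\alpha r_\alpha^d}
\]
on $O_\alpha$. It therefore dominates $c$ times the uniform law on $O_\alpha$. A collision after time $T$ means that the actual next state is $\dagger$. Let $\nu_\alpha$ be the image of the uniform law under the map that sends such points to $\dagger$, followed on a torus by projection from the covering space. Then~\eqref{eq:M1} holds with $\varepsilon=c$.

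In the stationary case, set $t=t_\alpha=0$, use the same target with no final time, and project onto $x$. In both cases $\beta^2=(1+L)^2/\varepsilon\le C(1+\Theta)$. \qed

\end{document}
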